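# Sorted NS³R: How a smoothness prior learned from the response performs empirical Bayes shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference penalties need an ordering of the features. When Xie and Yang apply their square-root method NS³R to gene expression data, they obtain one by sorting genes on their marginal association with the response. The response is then used twice, and existing theory does not describe the result. We determine what this procedure estimates when the design is Gaussian and the dimension is proportional to the sample size. We first derive the risk of ridge regression whose penalty matrix depends arbitrarily on $X^\top y$. For independent features sorted by signed marginal covariance, we then show that smoothing improves on optimally tuned ridge regression if and only if the centered coefficient distribution is not Gaussian. Over a polynomially wide range of tuning parameters, both the NS³R minimizer and its computed iterates converge to an explicit combination of the marginal estimate and its Bayes posterior mean. The error can be smaller, by any prescribed factor, than that of every response-independent convex penalty. Sorting by least squares gives no such gain. Finally, if the sorting precedes a sample split, the test error has the same limit as the training error.

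## 1. Introduction

Structural priors are a standard way to stabilize high-dimensional regression. In the linear model
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},\tag{1}$$
the fused Lasso [2] and the smooth Lasso [3] encourage neighboring coefficients to be close. The NS³R method of Xie and Yang [1] combines a square-root loss with nonconvex penalties on the size and the roughness of each group of coefficients. All three methods need to know which features are neighbors.

The genes in a pathway have no natural order. In Section 5 of [1] they are ranked by marginal importance for the outcome, and the difference penalty is applied along that ranking. The error bounds of [1] treat the order as fixed and do not say whether this step helps. We ask: *what does a smoothness penalty estimate when its order is learned from the response?* One might expect no gain, since sorting makes noise look smooth too. For orthogonal designs this expectation is correct. For Gaussian designs it is not.

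The closest work on learned orders is homogeneity pursuit [4], which sorts a preliminary estimate and fuses its neighbors. Its oracle theory concerns well-separated coefficient values, and a ranking or segmentation that respects their true order. In our setting each coefficient is comparable to its standard error, so the ranking stays noisy in the limit.

Exact risk formulas are known for ridge and weighted ridge regression [5, 6, 7], with a penalty matrix chosen independently of the sample. The analysis of reweighted least squares in [8] allows learned weights but uses fresh data at every step. Message passing theory [9] allows data reuse through Lipschitz maps, whereas a sorted difference matrix is a discontinuous function of the data. Our answer involves the posterior mean of empirical Bayes theory. That function is usually obtained by estimating a density [10] or by regressing on replicates [11], and NS³R does neither explicitly.

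Our contributions are the following.

- We derive the risk of every uniformly positive quadratic penalty built from $X^\top y$ on the same sample. The design covariance is general, and the construction need not be continuous (Theorem 1).
- We evaluate this risk for sorted differences and characterize when they improve on ridge regression (Theorems 2 and 3).
- We identify the limit of strongly smoothed NS³R and show that the algorithm of [1] reaches it in one step (Theorems 4 and 5). We also compute its apparent test error when sorting precedes splitting (Theorem 6).

Section 2 gives the model and the main results, and Section 3 treats the algorithm. Sections 4 and 5 contain comparisons and an application to validation. Section 6 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 The sorted NS³R model

The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$ fixed. Norms are Euclidean or operator norms, and $\|b\|_\Sigma^2=b^\top\Sigma b$. Put
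$$u=\frac{X^\top y}{n},\qquad S=\frac{X^\top X}{n},\qquad \hat v=\frac{\|y\|^2}{n},\qquad r(b)=\frac{\|y-Xb\|}{\sqrt n}.$$

The features form $J$ disjoint groups of size $T$. The subscript $j$ denotes a group and $i$ a coordinate. We sort each group by $\psi(u_i)$, where $\psi(x)=x$ gives the *signed order* and $\psi(x)=|x|$ gives the *absolute order*. Let $D_j$ take first differences along this order, and let $D=\operatorname{diag}(D_j)$. For fixed $0<q\le1$, the sorted NS³R estimator $\hat\beta$ is any global minimizer of
$$F(b)=r(b)+\lambda_1\sum_{j=1}^J\|b_j\|^q+\lambda_2\sum_{j=1}^J\|D_jb_j\|^q.\tag{2}$$
The factors $T^{q/2}/n$ of [1] have been absorbed into $\lambda_1$ and $\lambda_2$.

Problem (2) is linked to the family of ridge estimators
$$\hat\beta_\kappa=(S+K_\kappa)^{-1}u,\qquad K_\kappa=\operatorname{diag}\big(\kappa_{1j}I+\kappa_{2j}D_j^\top D_j\big).\tag{3}$$
Suppose that $r(b)$ and all $D_jb_j$ are nonzero. Differentiating (2) shows that $b$ is stationary exactly when $b=\hat\beta_\kappa$ with
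$$\kappa_{1j}=q\lambda_1r(b)\|b_j\|^{q-2},\qquad \kappa_{2j}=q\lambda_2r(b)\|D_jb_j\|^{q-2}.\tag{4}$$

### 2.2 Theoretical properties of sorted NS³R

We begin with a result that does not depend on how the penalty is constructed. Define
$$v_n=\|\beta^*\|_\Sigma^2+\sigma^2,\qquad \Omega=\Sigma-\Sigma\beta^*\beta^{*\top}\Sigma/v_n.$$
For a matrix $K\succ0$, let $\zeta\in(0,1]$, $W$ and $\chi$ be determined by
$$W=\zeta(\zeta\Sigma+K)^{-1},\qquad \zeta+\tfrac1n\operatorname{tr}(\Sigma W)=1,\qquad \chi=\tfrac1n\operatorname{tr}\big((\Sigma W)^2\big).\tag{5}$$

**Theorem 1 (Response-dependent penalties).** *Let $\beta^*$ be deterministic, with $p/n,\|\Sigma\|,\|\beta^*\|\le C_0$. Let the symmetric matrix $K\succeq I/C_0$ and the vector $b$, with $\|b\|\le C_0$, be arbitrary measurable functions of $(u,y)$. Set*
$$\hat\beta_K=(S+K)^{-1}u,\qquad b_K=(\zeta\Omega+K+uu^\top/\hat v)^{-1}u.$$
*For every fixed $L$, with probability $1-O(n^{-L})$,*
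$$\|\hat\beta_K-b\|_\Sigma^2=\|b_K-b\|_\Sigma^2+\frac{\chi}{1-\chi}\,b_K^\top\Omega b_K+O(n^{-1/4}\log n).\tag{6}$$
*The implied constants depend only on $C_0$, $\sigma$ and $L$.*

**Remark 1.** Taking $b=\beta^*$ gives the excess prediction risk. The definition of $b_K$ can be rewritten as
$$b_K=W(B_nu+A_n\Sigma\beta^*),\qquad \zeta B_n=1-\frac{u^\top b_K}{\hat v},\qquad A_n=\frac{\beta^{*\top}\Sigma b_K}{v_n}.\tag{7}$$
The smoother $W$ thus acts partly on the noisy vector $u$ and partly on its noiseless version $\Sigma\beta^*$. The reason is that, given $X^\top y$, the Gram matrix still carries information about $\beta^*$ through the rank-one term in $\Omega$.

The remaining results use the following assumption, under which the original order within a group carries no information.

**Assumption A.** *$\Sigma=I$, $J$ is fixed, and $T=\lfloor\gamma n/J\rfloor$ for a fixed $\gamma>0$. The variables $\sqrt n\beta_i^*$ are independent of each other and of $(X,\varepsilon)$. In group $j$ they are copies of a variable $\Theta_j$ with $E\Theta_j^4<\infty$.*

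All limits are in probability as $n\to\infty$. With $Z\sim N(0,1)$ independent of $\Theta_j$, define
$$s=\frac\gamma J\sum_jE\Theta_j^2,\qquad v=s+\sigma^2,\qquad U_j=\Theta_j+\sqrt v\,Z,$$
$$\eta_j(x)=E[\Theta_j\mid U_j=x],\qquad m=\frac\gamma J\sum_jE\big(\Theta_j-\eta_j(U_j)\big)^2.$$
Here $s$ is the signal energy, $\eta_j$ is the posterior mean, and $m$ is its error. Let $V_j=(U_j,\Theta_j)^\top$ and $\bar V_j=E[V_j\mid\psi(U_j)]$, and put
$$\Gamma_j=\frac\gamma JE\,\bar V_j\bar V_j^\top,\qquad \Xi_j=\frac\gamma JE\,(V_j-\bar V_j)(V_j-\bar V_j)^\top.$$
For $i$ in group $j$, set
$$(\bar u_i,\bar\beta_i)^\top=n^{-1/2}E\big[V_j\mid\psi(U_j)=\psi(\sqrt nu_i)\big].$$
For the signed order, $\bar u=u$ and $\bar\beta_i=n^{-1/2}\eta_j(\sqrt nu_i)$, and
$$\sum_j\Gamma_j=\begin{pmatrix}s+\gamma v&s\\ s&s-m\end{pmatrix},\qquad \sum_j\Xi_j=\begin{pmatrix}0&0\\0&m\end{pmatrix}.\tag{8}$$

Write $\langle f\rangle=\int_0^1f(2-2\cos\pi t)\,dt$. Given $\kappa$, define the limiting versions of (5) by
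$$w_j(x)=\frac{\zeta}{\zeta+\kappa_{1j}+\kappa_{2j}x},\qquad \zeta+\frac\gamma J\sum_j\langle w_j\rangle=1,\qquad \chi=\frac\gamma J\sum_j\langle w_j^2\rangle.$$
For $k=1,2$ let $M_k=\sum_j\big(w_j(0)^k\Gamma_j+\langle w_j^k\rangle\Xi_j\big)$. Finally, let $a=(B,A)^\top$ solve the linear system
$$M_1a=v\,(1-\zeta B,\ A)^\top.\tag{9}$$

**Theorem 2 (Exact risk).** *Under Assumption A, for either order, $\|\hat\beta_\kappa-\beta^*\|^2-\mathcal R(\kappa)\to0$, where*
$$\mathcal R(\kappa)=s-2vA+\frac{a^\top M_2a-\chi vA^2}{1-\chi}.\tag{10}$$
*The convergence is uniform over $1/C_0\le\kappa_{1j}\le C_0$ and $0\le\kappa_{2j}\le\ell_n$, for any $\ell_n=o(n^2)$.*

By uniformity, (10) covers every stationary point of (2) whose weights (4) lie in this range. We next use it to decide when the learned prior helps.

**Theorem 3 (When sorting helps).** *Under Assumption A, let $J=1$, $E\Theta_1=0$ and $s>0$, and use the signed order. Let $\kappa_*=\gamma\sigma^2/s$ be the optimal ridge penalty. Then some $\kappa_1>0$, $\kappa_2\ge0$ satisfy*
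$$\mathcal R(\kappa_1,\kappa_2)<\mathcal R(\kappa_*,0)$$
*if and only if $\Theta_1$ is not Gaussian. More precisely, let $w$ be the constant value of $w_1(x)$ at $(\kappa_*,0)$, and let $A=ws/v$ and $m_G=s\gamma v/(s+\gamma v)$. Then*
$$\frac{\partial\mathcal R}{\partial\kappa_2}(\kappa_*,0)=-\frac{4\gamma vw^3A(1-A)}{(1-\gamma w)(1-\gamma w^2)}\Big(1-\frac m{m_G}\Big).\tag{11}$$

**Remark 2.** (i) The conclusion holds at every noise level and every aspect ratio, including $p>n$. The gain comes from using the response twice. With a fixed order, $\hat\beta_\kappa$ is linear in $y$, so its expected error is the same as for Gaussian coefficients and cannot fall below that of optimal ridge regression.

(ii) For $J=1$, solving (4) for $\lambda_1,\lambda_2$ makes the improving estimator a stationary point of (2). It is a global minimizer when $q=1$. For $q<1$ we claim global optimality only in the next theorem.

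Under strong smoothing the estimator itself has a simple limit. Put
$$\Delta=(\sigma^2+m)(v+s+\gamma v)+s^2,\qquad A_\infty=\frac{vs}{\Delta},\qquad B_\infty=\frac{v(\sigma^2+m)}{\Delta},\tag{12}$$
and define $\beta^\circ=A_\infty\bar\beta+B_\infty u$.

**Theorem 4 (Empirical Bayes limit).** *Under Assumption A, use the signed order and let $1\ll\lambda_2\ll n^q$.*

*(i) If $\lambda_1\to0$, then $\|\hat\beta-\beta^\circ\|\to0$, $r(\hat\beta)^2\to vB_\infty$, and*
$$\|\hat\beta-\beta^*\|^2\to\mathcal R_\infty:=s(1-A_\infty-B_\infty)^2+\gamma vB_\infty^2+A_\infty(2-A_\infty)m.\tag{13}$$

*(ii) If $\lambda_1$ is merely bounded, the distance from $\hat\beta_j$ to $\operatorname{span}(u_j,\bar\beta_j)$ tends to zero for every $j$.*

**Remark 3.** (i) The limit $\beta^\circ$ depends on neither $q$ nor $\lambda_2$. It weights the posterior mean and the marginal estimate in the ratio $s:(\sigma^2+m)$, although (2) uses no knowledge of $\sigma$ or of the laws $\Theta_j$.

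(ii) The posterior mean can be read off from the fit. Put
$$\hat B=r(\hat\beta)^2/\hat v,\qquad \hat A=\big(\|\hat\beta\|^2/\hat v-\hat B+\hat B^2\big)_+^{1/2}.$$
In case (i) these are consistent for $B_\infty$ and $A_\infty$, by (B.3) below. Hence $\|(\hat\beta-\hat Bu)/\hat A-\bar\beta\|\to0$ whenever $s>0$.

## 3. Algorithm and convergence analysis

The DS-IRLS-th algorithm of [1] deletes a group when $\|b_j\|<\tau_1$ and constrains it to be constant when $\|D_jb_j\|<\tau_2$. When neither rule applies, its step is $b\mapsto\hat\beta_\kappa$ with the weights (4). Although (2) is nonconvex, one step reaches the limit in Theorem 4.

**Theorem 5 (One-step convergence).** *Assume the setting of Theorem 4(i), with $\tau_1\to0$ and $\tau_2=o(1/n)$. Suppose that $r(\beta^0)$, $\|\beta_j^0\|$ and $\|D_j\beta_j^0\|$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Then the iterates satisfy*
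$$\sup_{k\ge1}\|\beta^k-\beta^\circ\|\to0.$$

## 4. Comparisons to other methods

The choice of sorting statistic matters.

**Proposition 1.** *Under Assumption A, let $\lambda_1\to0$ and $1\ll\lambda_2\ll n^q$.*

*(i) If every $\Theta_j$ is symmetric about zero and the absolute order is used, then $\|\hat\beta\|\to0$.*

*(ii) If $\gamma<1$ and the groups are sorted by $\beta^{\rm ls}=S^{-1}u$, then $\|\hat\beta-\beta^{\rm ls}\|\to0$.*

The proof of (ii) also applies to orthogonal designs, where $u=\beta^{\rm ls}$. The effect in Theorem 4 is therefore absent there.

We next compare with convex penalties. General lower bounds for them are due to Celentano and Montanari [12]. We include a short direct proof for the case needed here.

**Proposition 2.** *Under Assumption A, let $\Theta_j=\pm\gamma^{-1/2}$ with equal probabilities, $\gamma\le0.01$ and $\sigma\le1$. For an absolute constant $C$,*
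$$\mathcal R_\infty\le C\big(\gamma\sigma^4+e^{-1/(4\gamma)}\big).$$
*In contrast, let $\hat\beta_h$ minimize $r(b)^2+h_n(b)$, where $h_n$ is any closed proper convex function, possibly depending on $X$. Then*
$$\liminf_nE\|\hat\beta_h-\beta^*\|^2\ge\gamma\sigma^2/10.$$

**Remark 4.** Taking $\sigma$ small and then $\gamma$ small makes the ratio of these errors arbitrarily small. The same holds against the least squares error $\gamma\sigma^2/(1-\gamma)$. By Proposition 1(ii), the noisier ranking can thus produce a far better estimator than the more accurate one. For the same two-point law with $\gamma=0.05$ and $\sigma^2=0.1$, formula (13) gives $\mathcal R_\infty<5.2\times10^{-4}$. Sorting by least squares gives about $5.3\times10^{-3}$.

## 5. An application to split-sample validation

Selecting genes before cross-validation is a known source of optimism [13]. Sorting discards no feature and may look harmless. The next result shows that it can remove the whole benefit of a test set.

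**Theorem 6 (Sorting before splitting).** *Assume the setting of Theorem 4(i). Compute the order from all $n$ observations. Split the rows, independently of the data, into two sets of sizes proportional to $n$. Minimize (2) with $r$ replaced by the root mean squared training residual.*

*Then the training and test mean squared errors both converge to $vB_\infty$. The mean squared error on a new observation converges to the strictly larger value*
$$vB_\infty+v\big[(1-A_\infty)^2-B_\infty^2\big].$$

If the response is pure noise, then $B_\infty=1/(1+\gamma)$. The test set then reports that a fraction $\gamma/(1+\gamma)$ of the variance has been explained. The order should therefore be recomputed inside each training set.

The description in [1] specifies neither whether importance is signed nor whether sorting is repeated within splits. We draw no conclusion about the errors reported there.

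## 6. Conclusions and future works

Smoothing along the signed marginal order performs empirical Bayes shrinkage. In the setting of Theorem 3 it improves on optimal ridge regression exactly when the coefficient distribution is not Gaussian. The same reuse of the response invalidates a test set that took part in the sorting.

All our results assume Gaussian designs. Apart from Theorem 1, they also assume independent features and a fixed number of large groups. Non-Gaussian designs, and selection among many small groups with $p/n\to\infty$, remain open.

## Appendix A. Preliminary Definitions and Supporting Lemmas

The first lemma is the classical partition of a Wishart matrix [14]. Let $P_y=yy^\top/\|y\|^2$.

**Lemma A.1.** *Condition on $\beta^*$. Then $u\mid y\sim N(\hat v\Sigma\beta^*/v_n,\ \hat v\Omega/n)$. On an enlarged probability space,*
$$X=yu^\top/\hat v+(I-P_y)X',$$
*where $X'$ has i.i.d. $N(0,\Omega)$ rows and is independent of $(u,y)$. Hence $S=uu^\top/\hat v+\tilde S$, where $\tilde S$ is independent of $(u,y)$ and has the law of $n^{-1}\sum_{l=1}^{n-1}x_lx_l^\top$ with i.i.d. $x_l\sim N(0,\Omega)$.*

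*Proof.* Gaussian regression of each row on its response gives $X=y\beta^{*\top}\Sigma/v_n+\tilde X$, where $\tilde X$ has i.i.d. $N(0,\Omega)$ rows and is independent of $y$. Given $y$, the matrices $P_y\tilde X$ and $(I-P_y)\tilde X$ are independent, and $u$ depends only on the first. Replace the first by an independent copy to obtain $X'$, and note that $P_yX=yu^\top/\hat v$. ∎

The next estimate is of a standard type [15]. We prove it to record its uniformity in $K$.

**Lemma A.2.** *Under the bounds of Theorem 1, let $K$ and the unit vectors $f,g$ be deterministic. With probability $1-O(n^{-L})$,*
$$f^\top(\tilde S+K)^{-1}g=f^\top(\zeta\Omega+K)^{-1}g+O(n^{-1/2}\log n).$$

*Proof.* Write $\tilde S=N^\top N/n$ and $Q=(\tilde S+K)^{-1}$. We have $\|Q\|\le C_0$ and $\|NQg\|^2\le n\,g^\top Qg$. Differentiation then shows that $f^\top Qg$ is an $O(n^{-1/2})$-Lipschitz function of $N$ in Frobenius norm. By Gaussian concentration, it suffices to estimate $EQ$.

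Let $Q_1$ be $Q$ with $x_1$ removed, and put
$$\zeta'=\big(1+\operatorname{tr}(\Omega EQ_1)/n\big)^{-1},\qquad Q'=(\zeta'\Omega+K)^{-1}.$$
The variable $x_1^\top Q_1x_1/n$ has variance $O(1/n)$. This follows by conditioning on $Q_1$ and applying the Lipschitz bound to $\operatorname{tr}(\Omega Q_1)/n$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give, in operator norm,
$$E[Q\tilde S]=\frac{n-1}{n}E\frac{Q_1x_1x_1^\top}{1+x_1^\top Q_1x_1/n}=\zeta'E[Q_1]\Omega+O(n^{-1/2}).$$
Also $0\preceq E(Q_1-Q)\preceq E[Q_1\Omega Q_1]/n$. The identity $Q'-Q=Q(\tilde S-\zeta'\Omega)Q'$ now yields $\|EQ-Q'\|=O(n^{-1/2})$. Consequently
$$\zeta'+\tfrac1n\operatorname{tr}\big(\zeta'\Omega(\zeta'\Omega+K)^{-1}\big)=1+O(n^{-1/2}).$$
Replacing $\Omega$ by $\Sigma$ is a bounded rank-one change and costs $O(1/n)$. The resulting left side has derivative at least one in $\zeta'$. Thus $|\zeta'-\zeta|=O(n^{-1/2})$, which proves the claim. ∎

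Assumption A holds in the remaining lemmas. Let the *product model* be the law of $(u,\beta^*)$ under which the pairs $\sqrt n(u_i,\beta_i^*)$ are independent, with the law of $V_j$ in group $j$.

**Lemma A.3.** *If a sequence of events determined by $(u,\beta^*)$ has probability tending to zero in the product model, then it does so in model (1).*

*Proof.* Condition on $(\beta^*,y)$. The eigenvalues of $\Omega$ are $1$, with multiplicity $p-1$, and $\sigma^2/v_n$. Let $\mathrm{KL}$ be the divergence of the true conditional law of $u$ from $N(\beta^*,vI/n)$. With $g(t)=t-1-\log t$, Lemma A.1 gives
$$2\,\mathrm{KL}=\frac{n\|\beta^*\|^2}{v}\Big(\frac{\hat v}{v_n}-1\Big)^2+(p-1)\,g\Big(\frac{\hat v}v\Big)+g\Big(\frac{\hat v\sigma^2}{vv_n}\Big).$$
This is $O_P(1)$, because $\hat v-v$ and $v_n-v$ are $O_P(n^{-1/2})$. If an event has conditional probabilities $P_1$ in (1) and $P_0$ in the product model, data processing gives $P_1\log(1/P_0)\le\mathrm{KL}+\log2$. So $P_0\to0$ in probability implies $P_1\to0$ in probability, and hence $EP_1\to0$. ∎

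The next lemma splits a sorted vector into a smooth part and a part that behaves like white noise. It uses the conditional independence of induced order statistics [16].

**Lemma A.4.** *Let $Y_j=(u_j,\beta_j^*)$ and $\bar Y_j=(\bar u_j,\bar\beta_j)$, both of size $T\times2$.*

*(i) $\bar Y_j^\top\bar Y_j\to\Gamma_j$ and $\bar Y_j^\top(Y_j-\bar Y_j)\to0$.*

*(ii) For every $\epsilon>0$ there is a matrix $\Phi_j$ such that $\|D_j\Phi_j\|\le C_\epsilon/n$ and, with probability tending to one, $\|\bar Y_j-\Phi_j\|\le\epsilon$.*

*(iii) Uniformly over monotone functions $f:[0,4]\to[0,1]$,*
$$(Y_j-\bar Y_j)^\top f(D_j^\top D_j)(Y_j-\bar Y_j)-\langle f\rangle\Xi_j\to0.$$

*Proof.* By Lemma A.3 we may work in the product model. Part (i) is the law of large numbers.

For (ii), let $H$ be the continuous distribution function of $\psi(U_j)$. Write $\bar V_j=g(H(\psi(U_j)))$ with $g\in L^2([0,1];\mathbb R^2)$. Choose a Lipschitz function $g_\epsilon$ sufficiently close to $g$ in $L^2$. Let the row of $\Phi_j$ in sorted position $k$ be $n^{-1/2}g_\epsilon(k/T)^\top$. Its successive differences are $O(n^{-3/2})$, which gives the first bound. The second follows from the law of large numbers and the Glivenko–Cantelli theorem.

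For (iii), fix $c\in\mathbb R^2$ and list $\xi=\sqrt n(Y_j-\bar Y_j)c$ in sorted order. Given the sorting scores, its entries are independent and centered. First let $f$ be a polynomial of degree $d$. Then $f(D_j^\top D_j)$ has bounded entries and bandwidth $d$. Its diagonal equals $\langle f\rangle$ outside the first and last $d$ positions.

Since $\max_i\xi_i^2/n\to0$, the diagonal part of $\xi^\top f(D_j^\top D_j)\xi/n$ tends to $\langle f\rangle c^\top\Xi_jc$. The off-diagonal part has second moment at most
$$\frac C{n^2}\sum_{0<|i-k|\le d}E\xi_i^2\xi_k^2\le\frac{C'}{n^2}E\sum_i\xi_i^4=O(1/n).$$
Thus the spectral measure of $D_j^\top D_j$ at $\xi/\sqrt n$ converges weakly to $c^\top\Xi_jc$ times the arcsine law on $[0,4]$. The limit has no atoms, so the convergence is uniform over intervals. It is therefore uniform over monotone $f$ with values in $[0,1]$. Polarization in $c$ completes the proof. ∎

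Define
$$G(b)=v\big(1-\bar u^\top b/v\big)^2+\|b\|^2-(\bar\beta^\top b)^2/v.$$

**Lemma A.5.** *Let $\mathcal I$ be a deterministic set of rows with $\liminf|\mathcal I|/n>0$, and let $0<\delta_n\to0$. Then*
$$\sup_{\|Db\|\le\delta_n}\frac{\big|\,|\mathcal I|^{-1}\|y_{\mathcal I}-X_{\mathcal I}b\|^2-G(b)\big|}{1+\|b\|^2}\to0.$$

*Proof.* Let $\Pi$ be the spectral projection of $D^\top D$ onto $[0,\delta_n]$. The eigenvalues of each block are $2-2\cos(\pi k/T)$ for $0\le k<T$, so $\Pi$ has rank $o(n)$. If $\|Db\|\le\delta_n$, then $\|b-\Pi b\|^2\le\delta_n$. Since $\|X\|=O_P(\sqrt n)$, we may assume that $b=\Pi b$.

The projection $\Pi$ depends only on $u$, so given $\beta^*$ it is independent of the matrix $X'$ in Lemma A.1. Second moments and the usual singular value bounds for Gaussian matrices give
$$\|P_yX'\Pi\|=o_P(\sqrt n),\qquad \|\Pi X_{\mathcal I}'^\top y_{\mathcal I}\|=o_P(n),\qquad \big\|\Pi\big(X_{\mathcal I}'^\top X'_{\mathcal I}/|\mathcal I|-\Omega\big)\Pi\big\|\to0.$$
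Also $\|y_{\mathcal I}\|^2/|\mathcal I|\to v$. Restrict the identity
$$y-Xb=(1-u^\top b/\hat v)\,y-X'b+P_yX'b$$
to $\mathcal I$ and expand its squared norm. This proves the claim with $(u,\beta^*)$ in place of $(\bar u,\bar\beta)$. Finally, Lemma A.4(iii) with $f=1_{[0,\delta_n]}$ gives $\|\Pi(u-\bar u)\|+\|\Pi(\beta^*-\bar\beta)\|\to0$. ∎

## Appendix B. Technical Proofs of Main Results

***Proof of Theorem 1.*** Condition on $(u,y)$. Outside an exponentially small event, $\|u\|$ and $1/\hat v$ are bounded. By Lemma A.1, $K$ and $b$ are now fixed while $\tilde S$ keeps its law. Put $Q=(\tilde S+K)^{-1}$ and $\bar Q=(\zeta\Omega+K)^{-1}$. The Sherman–Morrison formula gives
$$\hat\beta_K=\frac{Qu}{1+u^\top Qu/\hat v},\qquad b_K=\frac{\bar Qu}{1+u^\top\bar Qu/\hat v}.\tag{B.1}$$
Lemma A.2 controls $u^\top Qu$ and $b^\top\Sigma Qu$. It remains to treat $u^\top Q\Sigma Qu$.

For $0\le t\le1$, let $\zeta_t$ and $\chi_t$ correspond to the penalty $K+t\Sigma$. Then
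$$1/\zeta_t=1+\tfrac1n\operatorname{tr}\big(\Sigma((\zeta_t+t)\Sigma+K)^{-1}\big).$$
Hence $\zeta_t$ is bounded below, and differentiation gives $\dot\zeta_t=\chi_t/(1-\chi_t)$. The eigenvalues of $\Sigma W$ lie in $[0,1]$, so $\chi_t\le1-\zeta_t$. It follows that $\dot\zeta_t$ and $\ddot\zeta_t$ are bounded.

The functions $u^\top(\tilde S+K+t\Sigma)^{-1}u$ and $u^\top(\zeta_t\Omega+K+t\Sigma)^{-1}u$ therefore have bounded second derivatives in $t$. Apply Lemma A.2 at $t=0$ and $t=n^{-1/4}$ and compare difference quotients. This gives
$$u^\top Q\Sigma Qu=u^\top\bar Q\Big(\Sigma+\frac\chi{1-\chi}\Omega\Big)\bar Qu+O(n^{-1/4}\log n).$$
Expanding $\|\hat\beta_K-b\|_\Sigma^2$ by means of (B.1) proves (6). ∎

***Proof of Theorem 2.*** Condition on $\beta^*$, whose squared norm tends to $s$. Apply Theorem 1 with $b=\beta^*$ on a grid of mesh $1/n$ in $\kappa$. The grid has polynomial size. When $\|u\|$ and $1/\hat v$ are bounded, the terms of (6) are Lipschitz in $K\succeq I/C_0$ with a bounded constant. Thus (6) holds uniformly in $\kappa$.

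The normalized traces in (5) are Riemann sums of monotone functions. The finite-sample $\zeta$ and $\chi$ therefore differ from their limiting versions by $O(1/n)$, uniformly in $\kappa$.

We have $(w_j(0)-w_j(x))^2\le\min(1,C\ell_nx)$. By Lemma A.4(ii),
$$\big\|\big(w_j(D_j^\top D_j)-w_j(0)I\big)\bar Y_j\big\|\le\epsilon+C'_\epsilon\sqrt{\ell_n}/n.$$
Since $\epsilon$ is arbitrary, the left side tends to zero uniformly. Parts (i) and (iii) of the lemma now give, uniformly in $\kappa$,
$$(u,\beta^*)^\top W^k(u,\beta^*)-M_k\to0,\qquad k=1,2.$$

Multiply (7) by $u^\top$ and by $\beta^{*\top}$. The result is a linear system for $(B_n,A_n)$ whose coefficients differ from those of (9) by $o_P(1)$. Since $(M_1)_{22}\le s$, the determinant of (9) has absolute value
$$\big((M_1)_{11}+v\zeta\big)\big(v-(M_1)_{22}\big)+(M_1)_{12}^2\ge v\zeta\sigma^2.$$
Therefore $(B_n,A_n)^\top-a\to0$. It follows that $\beta^{*\top}b_K-vA\to0$ and $\|b_K\|^2-a^\top M_2a\to0$. Substitution in (6) gives (10). ∎

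***Proof of Theorem 3.*** Suppose first that $\Theta_1$ is Gaussian. Ridge regression with penalty $\kappa_*$ is then the posterior mean of $\beta^*$ given $(X,y)$. The losses are uniformly integrable because $\|\hat\beta_\kappa\|^2\le\hat v/\kappa_1$. Hence $\mathcal R(\kappa)\ge\mathcal R(\kappa_*,0)$ for all $\kappa$. By (8), $\mathcal R(\cdot,0)$ does not involve $m$, so $\kappa_*$ minimizes it for every law of $\Theta_1$.

We now prove (11). Put $\alpha_0=w_1(0)$ and $\alpha_1=\langle w_1\rangle$. Since $\langle w_1^2\rangle=\alpha_1^2+O(\kappa_2^2)$, to first order the risk is the function $R(\alpha_0,\alpha_1)$ given by (9) and (10) with
$$M_k=\alpha_0^k\Gamma_1+\alpha_1^k\Xi_1,\qquad \zeta=1-\gamma\alpha_1,\qquad \chi=\gamma\alpha_1^2.$$
On the diagonal, $R$ is the ridge risk, which has an interior minimum at $(w,w)$. Its two partial derivatives there sum to zero. Moreover $\partial_{\kappa_2}(\alpha_0-\alpha_1)=2w^2/\zeta$ at $\kappa_2=0$, because $\langle x\rangle=2$. Writing a dot for $\partial/\partial\alpha_0$ at $(w,w)$, we obtain
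$$\partial_{\kappa_2}\mathcal R(\kappa_*,0)=(2w^2/\zeta)\,\dot R.\tag{B.2}$$

At this point (9) gives $A=ws/v$ and $B=1-A$. The equation $w=\zeta/(\zeta+\kappa_*)$ becomes $1-w=\gamma wvB/s$. Differentiating (9) yields
$$\Gamma_1a+w(\Gamma_1+\Xi_1)\dot a=v(-\zeta\dot B,\ \dot A)^\top.$$
With $t=\dot A+\dot B$, this identity and (8) imply
$$vt=-\gamma vB-mA,\qquad v\dot A=s-mA+vAt,\qquad \tfrac12\,\partial_{\alpha_0}(a^\top M_2a)=wv(A\dot A-\zeta B\dot B).$$
Insert these in the derivative of (10), and use $w\zeta=w-\chi$ and $\gamma w+\zeta=1$:
$$\begin{aligned}\frac{1-\chi}2\dot R&=-(1-w)v\dot A-w\zeta Bvt\\&=-wB\,(\gamma v-\gamma wm+vt)=-\gamma vwAB\,(1-m/m_G).\end{aligned}$$
Together with (B.2), this is (11).

The number $m_G$ is the error of the best linear function of $U_1$. Thus $m\le m_G$, with equality exactly when $\eta_1$ is that linear function. Tweedie's formula [10] states that $\eta_1(x)=x+vf'(x)/f(x)$, where $f$ is the density of $U_1$. If $\eta_1$ is linear, then $f$ is Gaussian, and dividing characteristic functions shows that $\Theta_1$ is Gaussian. For every other law, (11) is strictly negative. ∎

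***Proof of Theorem 4.*** Since $\|\bar\beta\|^2\to s-m$, the quadratic part of $G$ is at least $\sigma^2\|b\|^2/(2v)$ with probability tending to one. The minimizer of $G$ satisfies
$$b=(1-u^\top b/v)\,u+(\bar\beta^\top b/v)\,\bar\beta.$$
By Lemma A.4(i) and (8), its two coefficients converge to the solution of
$$(v+s+\gamma v)B+sA=v,\qquad sB=(\sigma^2+m)A.$$
This solution is (12), so the minimizer is $\beta^\circ+o_P(1)$. The same equations give
$$\beta^{*\top}\beta^\circ\to vA_\infty,\qquad \|\beta^\circ\|^2\to vB_\infty(1-B_\infty)+vA_\infty^2,\qquad G(\beta^\circ)\to vB_\infty.\tag{B.3}$$

The inequality $F(\hat\beta)\le F(0)$ gives $r(\hat\beta)^2\le\hat v$ and $\|D_j\hat\beta_j\|^q\le\sqrt{\hat v}/\lambda_2\to0$. Lemma A.5 therefore applies to $\hat\beta$. With the strong convexity of $G$, it shows that $\|\hat\beta\|$ is bounded by a constant with probability tending to one.

(i) By Lemma A.4(ii) there is a vector $\phi$ with $\|\phi-\beta^\circ\|\le C\epsilon$ and $\|D\phi\|\le C_\epsilon/n$. Its penalty is $O(\lambda_1+\lambda_2n^{-q})=o(1)$. From $F(\hat\beta)\le F(\phi)$ and Lemma A.5,
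$$G(\hat\beta)\le G(\phi)+o_P(1)\le\min G+C\epsilon^2+o_P(1).$$
Strong convexity gives $\|\hat\beta-\beta^\circ\|\to0$, and (B.3) gives the limit of the residual. For (13), expand the squared norm of
$$\beta^\circ-\beta^*=-(1-A_\infty-B_\infty)\beta^*+B_\infty(u-\beta^*)+A_\infty(\bar\beta-\beta^*)$$
using Lemma A.4 and (8).

(ii) Let $b_j$ be the projection of $\hat\beta_j$ onto $\operatorname{span}(u_j,\bar\beta_j)$. Then $G(\hat\beta)=G(b)+\|\hat\beta-b\|^2$ and $\|b_j\|\le\|\hat\beta_j\|$. The coefficients of $b_j$ can be taken bounded, since either $\Gamma_j$ is nonsingular or $\bar\beta_j$ is a fixed multiple of $u_j$.

Approximate $b$ by a vector $\phi$ as in (i), use $F(\hat\beta)\le F(\phi)$, and let $\epsilon\to0$. This gives $G(\hat\beta)\le G(b)+o_P(1)$, and hence $\|\hat\beta-b\|\to0$. ∎

***Proof of Theorem 5.*** For a small constant $c>0$, let $\mathcal B$ consist of the vectors $b$ such that $r(b)$ and all $\|b_j\|$ lie in $[c,1/c]$ and all $\|D_jb_j\|\ge c/n$. With probability tending to one, $\beta^0\in\mathcal B$. For large $n$, neither threshold rule applies on $\mathcal B$. The weights (4) on $\mathcal B$ satisfy
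$$\kappa_{1j}\le C\lambda_1,\qquad \lambda_2/C\le\kappa_{2j}\le C\lambda_2n^{2-q}=o(n^2).$$

The vector $\hat\beta_\kappa$ minimizes $r(b)^2+b^\top K_\kappa b$. Comparison with zero gives $r(\hat\beta_\kappa)^2\le\hat v$ and $\|D\hat\beta_\kappa\|^2\le C\hat v/\lambda_2$. The vector $\phi$ in the proof of Theorem 4(i) has $\phi^\top K_\kappa\phi=o(1)$. That proof therefore gives $\|\hat\beta_\kappa-\beta^\circ\|\to0$ and $r(\hat\beta_\kappa)^2\to vB_\infty>0$, uniformly over these weights.

Since $\operatorname{Cov}(U_j,\eta_j(U_j))=\operatorname{Var}\Theta_j\ge0$, the variance of $B_\infty U_j+A_\infty\eta_j(U_j)$ is at least $B_\infty^2v$. So $\beta_j^\circ$ stays a positive distance from the constant vectors. The smallest nonzero singular value of $D_j$ is $2\sin(\pi/2T)\ge2/T$.

If $c$ was chosen small enough in terms of these limits, the update maps $\mathcal B$ into itself on a single event of probability tending to one. Induction on $k$ finishes the proof. ∎

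***Proof of Proposition 1.*** (i) Symmetry gives $\bar u=\bar\beta=0$, so $G(b)=v+\|b\|^2$. The claim follows from $F(\hat\beta)\le F(0)$ and Lemma A.5.

(ii) With probability tending to one, the eigenvalues of $S$ are bounded above and away from zero. Given $X$, the entries of $\beta^{\rm ls}-\beta^*$ are then centered Gaussians with variances $O(1/n)$. Thus $\sum_i(\beta_i^{\rm ls})^4=O_P(1/n)$.

Clip $\beta^{\rm ls}$ at $\pm L/\sqrt n$, which costs $O_P(L^{-2})$ in squared norm. In each sorted group, take forward moving averages of length $h=\lceil T/L^4\rceil$, repeating the last entry at the boundary. By monotonicity this costs at most $4L^2h/n=O(L^{-2})$. The resulting vector $\phi$ has $\|D\phi\|=O(L^5/n)$, so its penalty tends to zero.

Now use $F(\hat\beta)\le F(\phi)$ and $r(b)^2=r(\beta^{\rm ls})^2+\|b-\beta^{\rm ls}\|_S^2$, and let $L\to\infty$. ∎

***Proof of Proposition 2.*** Here $s=1$ and $1\le v\le2$. Estimating $\Theta_j$ by $\gamma^{-1/2}\operatorname{sign}U_j$ shows that
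$$m\le4P\big(Z>(\gamma v)^{-1/2}\big)\le2e^{-1/(4\gamma)}.$$
For all parameter values, (12) gives
$$\Delta\ge v^2,\qquad 1-A_\infty-B_\infty=\frac{sm+\gamma v(\sigma^2+m)}{\Delta}>0.\tag{B.4}$$
Thus (13) is at most $C(\gamma\sigma^4+m)$.

For the lower bound, write $\beta^{\rm ls}=\beta^*+\sigma S^{-1/2}z/\sqrt n$, with $z\sim N(0,I)$ independent of $(X,\beta^*)$. The estimator $\hat\beta_h$ is a proximal map of $\beta^{\rm ls}$ and is nonexpansive in $\|\cdot\|_S$. Define
$$\beta_i'=|\beta_i^*|\operatorname{sign}z_i,\qquad z_i'=|z_i|\operatorname{sign}\beta_i^*.$$
The triple $(X,\beta',z')$ has the same law as $(X,\beta^*,z)$. Put $d=\beta^*-\beta'$ and $g=(z-z')/\sqrt n$. Then
$$\|d\|^2\to2,\qquad \|g\|^2\to2\gamma,\qquad d^\top g\to-2\sqrt{2\gamma/\pi},\qquad \|S^{1/2}-I\|\le\sqrt\gamma+o_P(1).$$
With probability tending to one, it follows that
$$\|S^{1/2}d\|^2-\|S^{1/2}d+\sigma g\|^2\ge2.5\,\sigma\sqrt\gamma,\qquad \|S^{1/2}d\|\le1.56.$$

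Let $e$ and $e'$ be the estimation errors in the two problems. Nonexpansiveness gives
$$\|e\|_S+\|e'\|_S\ge\|S^{1/2}d\|-\|S^{1/2}d+\sigma g\|\ge0.8\,\sigma\sqrt\gamma.$$
Hence $\|e\|^2+\|e'\|^2\ge0.24\,\gamma\sigma^2$ with probability tending to one. Since $e$ and $e'$ have the same law, the bound follows. ∎

***Proof of Theorem 6.*** Condition on the split. Lemma A.5 holds for both sets of rows with the same function $G$. Applied to the training rows, the proof of Theorem 4(i) gives $\|D\hat\beta\|\to0$ and $\|\hat\beta-\beta^\circ\|\to0$. Both mean squared errors therefore equal $G(\beta^\circ)+o_P(1)$, which tends to $vB_\infty$.

The error on a new observation is $\sigma^2+\|\hat\beta-\beta^*\|^2$. By (B.3) it tends to $v[(1-A_\infty)^2+B_\infty(1-B_\infty)]$. The strict inequality follows from (B.4). ∎
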